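# WHICH FIXED-CORE MODELS ALWAYS HAVE A BEST FIT, IN ANY NUMBER OF MODES

Claude

*Autonomous unpublished manuscript*

Fixing the core of $N$-mode factor analysis and leaving the loadings free gives a family of models that includes PARAFAC and tensor networks. For real arrays and every $N$, we determine exactly which of these models have a least-squares solution for all data. The answer, Theorem 1, consists of an integrality condition on the nonzero cells of the core and two conditions on pairs of such cells. Theorem 2 and its corollaries exclude fixed cores with unique axes and more than one nonzero cell, and for $N\ge3$ they exclude all sums of two models. Theorem 3 lists the balanced cores that pass: they are forests built from identity matrices and determinants.

## 1. INTRODUCTION

Kruskal, Harshman, and Lundy (1989) traced two-factor PARAFAC degeneracy to a loss function that has an infimum but no minimum. They wrote PARAFAC as 3-mode factor analysis (3-MFA) with the core fixed at an identity array, and suggested that other special-case models might have equally rich relationships. Some fixed cores, however, never produce this failure. We determine which ones, for any number of modes. Pairs of factors turn out to be decisive. Once a simple preliminary condition holds, a model that fails at all already fails when its loading columns are mixed only in pairs.

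Earlier results treat particular models. For PARAFAC see de Silva and Lim (2008) and Krijnen, Dijkstra, and Stegeman (2008). For block terms see De Lathauwer and Nion (2008) and Goulart and Comon (2019). Landsberg, Qi, and Ye (2012) showed that complex tensor networks containing a cycle are not closed when the modes are large enough, in contrast with trees; see also Barthel, Lu, and Friesecke (2022). Models between PARAFAC and 3-MFA with unique axes were developed by Harshman and Lundy (1996) and Kiers, ten Berge, and Rocci (1997). Zijlstra and Kiers (2002) observed in examples that degeneracy accompanies uniqueness. The closest work in method is that of Jagiełła and Jelisiejew (2026), whose "unrestrictions" underlie Lemmas 1 and 4 below.

Our question is whether a best fit exists for *every* data array. We make no claim about how often it fails to exist.

## 2. PRELIMINARIES

*Notation:* Arrays are real unless stated otherwise, and $N\ge2$. The core $G$ is a nonzero $R_1\times\dots\times R_N$ array. The loadings are $a=(a_1,\dots,a_N)$, where $a_v$ is $I_v\times R_v$. Multiplication along mode $v$ is written $\circledast_v$, and multiplication along all modes is written $\circledast$. The model is
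$$X\cong a\circledast G .$$
When $x=(x_1,\dots,x_N)$ consists of single rows, we write $G(x)$ for $x\circledast G$. Norms are root sums of squares, and $\|a\|=\prod_v\|a_v\|$.

We call $G$ *closed* if the fitted arrays form a closed set for every data size. This is the same as saying that every data array has a best fit.

An array is *concise* if its slices in each direction are linearly independent. Every core gives the same model as a concise one, so we assume that $G$ is concise. Let $\Gamma$ be the group of nonsingular square loadings. The cores in $\Gamma\circledast G$ are *equivalent* to $G$.

A *rotation* is an $h\in\Gamma$ with $h\circledast G=G$; it need not be orthogonal. The rotations form an algebraic group, which has finitely many components. Let $H$ be its identity component. Its Lie algebra $\mathfrak h$ consists of the tuples $\xi$ satisfying
$$\sum_v G(x_1,\dots,x_v\xi_v,\dots,x_N)=0\quad\text{for all }x. \tag{1}$$

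An *index* is a mode together with one of its column numbers, and $e_i$ is the unit row for index $i$. A *cell* $s=(s_1,\dots,s_N)$ has one index in each mode. A *term* is a cell at which $G$ is nonzero.

Let $\mathfrak t$ be a linear space of tuples of diagonal matrices. Two indices of one mode lie in the same *piece* if every member of $\mathfrak t$ has equal entries at them. "Block diagonal" refers to these pieces, and $\Gamma_{\mathfrak t}$ is the block diagonal subgroup of $\Gamma$. When $\mathfrak t\subset\mathfrak h$, let $H_{\mathfrak t}$ be the identity component of $H\cap\Gamma_{\mathfrak t}$.

We use a standard fact (cf. Richardson, 1982).

**(F)** Among the arrays in $\Gamma\circledast G$ that are annihilated by $\mathfrak t$ in the sense of (1), each $\Gamma_{\mathfrak t}$-orbit is relatively open.

To see this at such an array $Y$, project the orbit onto its tangent space along a $\mathfrak t$-stable complement. The projection is injective near $Y$ and commutes with $\mathfrak t$. The tangent vectors annihilated by $\mathfrak t$ are exactly those tangent to $\Gamma_{\mathfrak t}\circledast Y$, and (F) follows. In the same way, real orbits are open among the real points of a complex orbit.

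We say that a group *shrinks* $a$ if $\inf\|ah\|=0$ over that group. The next lemma resembles Hilbert's null cone criterion as used by Losik, Michor, and Popov (2006), but the group need not be reductive.

> *Lemma 1:* Let $\mathfrak t\subset\mathfrak h$. Over the real or the complex numbers, the following are equivalent.
>
> (a) Every concise limit of arrays in $\Gamma_{\mathfrak t}\circledast G$ lies in $\Gamma_{\mathfrak t}\circledast G$.
>
> (b) $H_{\mathfrak t}$ shrinks every square block diagonal $a$ with $a\circledast G=0$.
>
> (c) For some constant $C$, every square block diagonal $a$ satisfies $\inf_{h\in H_{\mathfrak t}}\|ah\|\le C\|a\circledast G\|$.
>
> They hold for $\mathfrak t=0$ if and only if $G$ is closed, and then they hold for every $\mathfrak t\subset\mathfrak h$.

*Proof of Lemma 1:* Assume (a). Take $a\in\Gamma_{\mathfrak t}$, scaled so that $X_0=a\circledast G$ has norm 1. For $v=1,\dots,N$, write $X_{v-1}=p_v\circledast_vX_v$, where $p_v$ is the positive square root of the Gram matrix of the mode-$v$ slices. Slices from different pieces have disjoint supports, so $p_v$ is block diagonal. The $p_v$ are bounded, since $\|p_v\|=\|X_{v-1}\|$ and $\|X_v\|^2=R_v$.

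The array $X_v$ has orthonormal mode-$v$ slices and comes from $X_N$ by bounded multiplications along other modes. Hence $X_N$ lies in a fixed compact set of concise arrays. By (a), the orbit meets this set in a compact set. The orbit map is open, so $X_N=k\circledast G$ with $k$ in a fixed compact subset of $\Gamma_{\mathfrak t}$. Thus $a^{-1}pk$ is a rotation taking $a$ to bounded loadings. Multiplying it by one of finitely many fixed rotations puts it in $H_{\mathfrak t}$. This proves (c) for nonsingular $a$. For singular $a$, apply the result to $(a_v^*a_v+\epsilon I)^{1/2}$ and let $\epsilon\to0$.

Clearly (c) implies (b). Assume (b), and consider the compact set on which all $\|a_v\|=1$. The loadings whose norm can be reduced below $1/2$ form an open subset containing those with $a\circledast G=0$. So there is an $\epsilon>0$ such that $\|a\|$ can be halved whenever $\|a\circledast G\|<\epsilon\|a\|$. Repeated halving gives (c).

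Under (c), a convergent sequence of fitted arrays has bounded loadings after rotating and rescaling, so its limit is fitted. If the limit is concise, its square loadings are nonsingular. This gives (a).

For $\mathfrak t=0$, both sides of (c) depend only on the matrices $a_v^*a_v$. So (c) extends to rectangular loadings, and $G$ is closed. Conversely, closedness gives (a) for $\mathfrak t=0$, and (F) then gives (a) for every $\mathfrak t$. ∎

## 3. CLOSED CORES: A TEST ON THE TERMS

Let $\mathfrak a$ be the space of diagonal members of $\mathfrak h$. These are the real functions $\tau$ on the indices that sum to zero over every term. The *weight* $\mu(i)$ of an index is the linear function $\tau\mapsto\tau(i)$ on $\mathfrak a$. The weight of a cell is the sum of the weights of its indices, so terms have weight zero.

We say that $G$ has *distinct weights* if no two indices of one mode have the same weight. Two terms $s,t$ are *adjacent* if no third term $r$ has $r_v\in\{s_v,t_v\}$ for all $v$.

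> *Theorem 1:* A concise real core with any number $N\ge2$ of modes is closed if and only if it is equivalent to a core with distinct weights and the following properties.
>
> (i) If $N$ probability distributions, one on the indices of each mode, have mean weights that sum to zero, then they are the margins of a probability distribution on the terms.
>
> (ii) If terms $s,t$ differ in exactly two modes, then for one of these modes, $w$, there is a $\xi\in\mathfrak h$ with $e_{s_w}\xi_w=e_{t_w}$ and $e_{s_v}\xi_v=0$ for all $v\ne w$.
>
> (iii) If adjacent terms $s,t$ differ in three or more modes, then some mode has three indices whose weights are congruent modulo the span of the differences $\mu(s_v)-\mu(t_v)$.
>
> A closed core that already has distinct weights satisfies (i)–(iii) as it stands.

> *Corollary:* If a concise core $G$ has distinct weights and is not closed, then some array with no best fit is a limit of arrays $a\circledast G$ in which every $a_v$ is block diagonal, with blocks of size at most 2.

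Conditions (i) and (iii) depend only on the pattern of zeros, and (ii) asks whether certain linear equations are solvable. Here are some examples.

The PARAFAC core with $R\ge2$ and $N\ge3$ satisfies (i) and (ii), but any two of its terms violate (iii). This is the two-factor degeneracy. The $2\times\dots\times2$ core with terms $(2,1,\dots,1),\dots,(1,\dots,1,2)$ satisfies all three conditions.

Let $\det_n$ be the $n$-way core for which $G(x)$ is the determinant with rows $x_1,\dots,x_n$. Its terms are the permutations. A member of $\mathfrak a$ is a function of the mode plus a function of the column number. Condition (i) is Birkhoff's theorem that doubly stochastic matrices are mixtures of permutation matrices. For (ii), use the same off-diagonal unit matrix in every mode. Adjacent permutations differ by one cycle, whose column numbers supply the indices required by (iii). So $\det_n$ is closed. The permanent has the same terms, but violates (ii) when $n\ge3$.

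We record two consequences of distinct weights and (i). First, every cell of weight zero is a term. Second, no weight is a convex combination of the other weights of its mode, since otherwise (i) would give two terms differing in only one mode. In particular, **no three weights of one mode are collinear.**

*Proof of necessity in Theorem 1:* Choose a maximal space of commuting, real-diagonalizable members of $\mathfrak h$. Pass to an equivalent core so that this space is diagonal, and hence equal to $\mathfrak a$. If the weights are distinct already, no change is needed.

For $\mathfrak t\subset\mathfrak a$, the Levi and Iwasawa decompositions (Borel, 1991; Knapp, 2002) give
$$H_{\mathfrak t}=U\exp(\mathfrak a)K, \tag{2}$$
where $K$ is compact and $U$ is connected, unipotent, and normalized by $\exp\mathfrak a$.

*Distinct weights.* Take $\mathfrak t=\mathfrak a$, and let $x_1,\dots,x_N$ be nonzero rows in pieces whose weights sum to zero. The factor $\exp\mathfrak a$ does not change the norm of such a tuple. The group $U$ preserves the first nonzero coordinate of each $x_v$ in a triangularizing basis. Thus $x$ cannot be shrunk, and Lemma 1 gives $G(x)\ne0$. Every piece occurs in such a tuple, by conciseness. A linear form with no nontrivial zero has only one variable, so every piece has one index.

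*Condition (i).* Now $H_{\mathfrak a}=\exp\mathfrak a$. Given the distributions, let $a_v$ be diagonal, with ones on the support of the $v$-th distribution and zeros elsewhere. A maximum is at least a mean, so $\|a\exp\tau\|\ge1$ for all $\tau\in\mathfrak a$. By Lemma 1, some term lies within the supports. Subtract the largest possible multiple of it, renormalize, and repeat.

*Conditions (ii) and (iii).* Let $s,t$ be adjacent, and let $\mathfrak t\subset\mathfrak a$ be the common kernel of the differences $\mu(s_v)-\mu(t_v)$. Suppose that all its pieces have size at most 2. We show that $s,t$ differ in exactly two modes and satisfy the conclusion of (ii). This proves (iii). It also proves (ii), because terms differing in two modes are adjacent and no three weights are collinear.

Put $x_v=e_{s_v}$ where $s_v=t_v$, and $x_v=e_{s_v}+c_ve_{t_v}$ elsewhere. Choose the $c_v\ne0$ so that $G(x)=0$. By Lemma 1 and (2), there are $u_n\in U$ such that
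$$\prod_v(x_vu_{n,v})_{r_v}\to0\quad\text{for every term }r, \tag{3}$$
since these products are unchanged by $\exp\mathfrak a$.

In each piece of size 2, label the indices *lower* and *upper* so that $U$ only adds multiples of the lower coordinate to the upper one. Group these pieces according to the difference of upper and lower weights. Then $U=1+\mathfrak u$, where $\mathfrak u$ is spanned by members that each act within one group.

It follows that $U$ fixes the part $G'$ of $G$ whose terms have as many upper indices as $s$ in every group. By (3), $G'(x)=0$, so $t$ is also a term of $G'$. Hence some group contains a piece in a mode $v$ where $s$ is upper and $t$ is lower, and a piece in a mode $w$ where the reverse holds. Switching these two indices of $s$ gives a cell of weight zero. It is a term, and by adjacency it is $t$.

For each piece of this group in which $s$ is lower, apply (3) to the term obtained from $s$ by lowering in mode $v$ and raising in that piece. All factors except the raised one are nonzero constants. So the off-diagonal entry of $u_n$ tends to $-c_w$ in mode $w$, and to zero in the other such pieces. A linear image of $\mathfrak u$ is closed, so these limiting values are attained by some $\xi\in\mathfrak u$ acting within the group. Then $-\xi/c_w$ satisfies (ii). ∎

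## 4. WHY PAIRS OF FACTORS ARE ENOUGH

Throughout this section $G$ has distinct weights and satisfies (i)–(iii). We allow complex scalars, and prove the conditions of Lemma 1 for every $\mathfrak t\subset\mathfrak a\otimes\mathbb C$.

Suppose first that all pieces have size at most 2, and call those of size 2 *doublets*. A *class* consists of all doublets with a given weight difference $\pm\alpha$. Choosing the sign of $\alpha$ orients the class: in each of its doublets, the upper weight is the lower weight plus $\alpha$. A *block* consists of the terms that use one specified piece in each mode.

For an oriented class, let $\Xi$ be the space of members of $\mathfrak h$ that shift weights by $\alpha$. Such a member is described by one number $\xi_p$ for each doublet $p$ of the class. Its exponential adds $\xi_p$ times the lower loading column $a_p^-$ to the upper column $a_p^+$.

> *Lemma 2:* (a) If a block uses $m$ doublets of a class, then all its terms have the same number $k$ of upper indices in that class, and $\min(k,m-k)\le1$.
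>
> (b) Call a class *active* if $0<k<m$ in some block. An active class can be oriented so that every block has either $k=0$, or $k=1$ and $m=\dim\Xi+1\ge2$. In the second case, restriction to the block's set $Q$ of doublets in the class maps $\Xi$ isomorphically onto a hyperplane $\sum_{p\in Q}g_p\xi_p=0$ with all $g_p\neq0$.
>
> (c) A block's part of $G(x)$ is a monomial times one factor
> $$\sum_{p\in Q}g_p\,x_p^+\prod_{q\in Q,\ q\ne p}x_q^- \tag{4}$$
> for each active class with $k=1$.

*Proof of Lemma 2:* The weight differences of two terms in one block vanish on $\mathfrak t$. If the terms are adjacent, (iii) shows that they differ in exactly two modes, so they have the same $k$. If they are not adjacent, a third term of the block is closer to both, and we use induction. Conversely, every cell in the block's pieces with the same counts $k$ has weight zero and is a term.

Suppose $0<k<m$. Apply (ii) to terms $s,t$ of the block that differ in two doublets of the class, and keep only the relevant weight component of $\xi$. After orienting the class suitably, $\xi\in\Xi$. It is nonzero on exactly one of the doublets where $s$ is lower. Let $P$ consist of that doublet and the $k$ doublets where $s$ is upper. Let $g_p\neq0$ be the core element whose upper doublets in this class are $P\setminus\{p\}$, with its other indices as in $s$. Equation (1), at the cell with upper doublets $P\setminus\{p,q\}$, gives
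$$\xi_p/g_p+\xi_q/g_q=0\qquad(p\ne q\text{ in }P). \tag{5}$$
If $|P|\ge3$, this forces $\xi$ to vanish on $P$. So $k=1$ in this orientation, which proves (a).

Now fix an orientation of an active class with $\Xi\ne0$. Equation (1) also gives the following rule: *if a term is upper in a doublet where $\xi\in\Xi$ is nonzero, then it is lower in another doublet where $\xi$ is nonzero.*

We claim that restriction to $Q$ is injective for every block with $k\ge1$. Suppose that $\xi$ vanishes on $Q$ but $\xi_p\ne0$. Take a term that is upper in $p$, and raise all its doublets of this class. By the rule, the resulting cell has weight $j\alpha$ with $j>0$. Next take a term of the block and lower all of $Q$, obtaining a cell of weight $-k\alpha$. Some mixture of these two cells has mean weight zero. By (i), there is a term that is upper in $p$ and whose lower doublets of this class all lie in $Q$. This contradicts the rule.

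The rule now excludes $k=m\ge1$, and (5) with $P=Q$ excludes $k=m-1\ge2$. So $k\ge1$ implies $k=1$ and $m\ge2$. For each choice of the other indices of a term in the block, (1) gives an equation $\sum_Q g_p\xi_p=0$ on $\Xi$. If $m=2$, then $\Xi$ fills this hyperplane because $\Xi\ne0$. If $m\ge3$, the members supplied by (ii) must have our orientation, since the opposite one would force $m-k=1$. They give $m-1$ independent members of $\Xi$. This proves (b).

In particular, the coefficients $g_p$ are the same up to a common factor for all choices of the other indices. This proves (c). ∎

> *Lemma 3:* If all pieces have size at most 2, then condition (b) of Lemma 1 holds.

*Proof of Lemma 3:* Let $a$ be block diagonal with $a\circledast G=0$. We shall rotate $a$ so that every term contains a zero column.

Call an index *allowed* if its column is nonzero, or if it is the upper index of an active doublet whose lower column is nonzero. Let $S_0$ be the set of terms whose indices are all allowed. For an active class, say that $\xi\in\Xi$ *removes* $s\in S_0$ if $s$ has an upper index in that class and
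$$a_p^++\xi_pa_p^-=0$$
for every doublet $p$ of the class used by $s$. In that case all these $a_p^-$ are nonzero, and $\xi$ is unique.

Since $a$ is block diagonal, each block contributes zero to $a\circledast G$. For a block meeting $S_0$, the monomial in Lemma 2(c) is nonzero on $a$. So one of the factors (4), read as a sum of outer products of columns, vanishes. It cannot vanish if one $a_p^-$ is zero, or if some $a_p^+$ is not a multiple of $a_p^-$. Lemma 2(b) therefore shows that every term of $S_0$ is removable in some class.

Number the active classes $1,\dots,n$. Let $S_j$ consist of the terms of $S_0$ that are not removable in any of classes $1,\dots,j$. Thus $S_n$ is empty.

Identify a term with its 0–1 vector on the indices. Let $\pi_j$ add together the two coordinates of each doublet in classes $1,\dots,j$, and let $K_j$ be the convex hull of $\pi_jS_j$. A *move* in a class transfers some mass from upper to lower in one doublet, and equal mass from lower to upper in another. Its result must be nonnegative and supported on allowed indices. We prove two statements by induction.

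**(A$_j$)** $K_j$ is preserved by moves in classes $j+1,\dots,n$.

**(B$_j$)** If an affine function $f$ is nonpositive on $K_j$, then a single $\xi$ of class $j$ removes every $s\in S_{j-1}$ with $f(\pi_js)>0$.

Moves preserve total weight, so (A$_0$) follows from (i).

*(A$_{j-1}$) implies (B$_j$).* Each term in question is removable in class $j$. Suppose that $s,t$ require different $\xi$. Choose them so that $\pi_js,\pi_jt$ differ in as few modes as possible, and let $Q,Q'$ be their sets of doublets in class $j$.

The two choices of $\xi$ agree on $Q\cap Q'$. By Lemma 2(b), $|Q|=|Q'|=m$, and any $m-1$ values on $Q$ determine $\xi$. Hence $|Q\cap Q'|\le m-2$. Choose $p\in Q\setminus Q'$ and distinct $q,q'\in Q'\setminus Q$. Changing which doublet of class $j$ is upper affects none of our assumptions, so let $s$ be upper in $p$ and $t$ upper in $q$.

In $\pi_{j-1}(s+t)/2$, lower all the mass in $p$ and raise all the mass in $q'$. By (A$_{j-1}$), the result is a mixture of images of terms in $S_{j-1}$. The move does not affect $f$, so one of these terms, $r$, has $f(\pi_jr)>0$. In each mode, $\pi_jr$ agrees with $\pi_js$ or $\pi_jt$.

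The term $r$ is removable in class $j$, so it has exactly one upper index there. The only upper indices of this class available to it are in $q,q'$, and their lower indices are unavailable. Thus $r$ uses exactly one of $q,q'$. Consequently $\pi_jr$ differs from both $\pi_js$ and $\pi_jt$, and is closer to each than they are to one another. Its $\xi$ differs from at least one of theirs, contradicting our choice of $s,t$.

*(A$_{j-1}$) and (B$_j$) imply (A$_j$).* Suppose that a move takes $y\in K_j$ to $y'\notin K_j$. Choose $f$ nonpositive on $K_j$ with $f(y')>0$, and take $\xi$ from (B$_j$). Call an upper index of class $j$ *dead* if $a_p^++\xi_pa_p^-=0$.

Every term of $S_j$ has the same image under $\pi_j$ as a term of $S_j$ with no dead index. This is immediate if it has no upper index in class $j$. If one of its doublets in this class has $a_p^-=0$, the term is already upper there, and that index is not dead. Otherwise we can put its upper index in any of these doublets, and they are not all dead because the term is not removable.

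Thus $y$ lifts to a point of $K_{j-1}$ with no mass on dead indices. Make the same move on the lift. By (A$_{j-1}$), the result is a mixture of images of terms in $S_{j-1}$ with no dead index. One of them has $f>0$. It is then removed by $\xi$, so it does have a dead index, a contradiction.

Now choose $\xi^{(n)},\dots,\xi^{(1)}$ in that order, maintaining the property that every term of $S_j$ contains a dead index from classes $j+1,\dots,n$. This is vacuous for $j=n$. To pass from $j$ to $j-1$, apply (B$_j$) with $f$ equal to 1 minus the total mass on the indices already dead.

At the end, every term contains a zero column of $a'=a\exp(\sum_j\xi^{(j)})$. If some $a'_v=0$, we are done. Otherwise take, in each mode, the convex hull of the weights of the nonzero columns. By (i), the sum of these hulls does not contain zero. A separating $\tau\in\mathfrak a$ gives $\|a'\exp(\lambda\tau)\|\to0$ as $\lambda\to\infty$. ∎

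> *Lemma 4:* Suppose that $\mathfrak t$ has a piece of size at least 3, and that condition (a) of Lemma 1 holds for all subspaces of $\mathfrak a\otimes\mathbb C$ with more pieces. Then it holds for $\mathfrak t$.

*Proof of Lemma 4:* We use a graded version of the unrestriction variety of Jagiełła and Jelisiejew (2026). Put the large piece in mode 1, and let $W_v=\mathbb C^{R_v}$.

Given a concise $X$ annihilated by $\mathfrak t$, let $L_1\subset W_2\otimes\dots\otimes W_N$ be the span of its mode-1 slices. The inclusion of $L_1$ is an array $X_1\in L_1^*\otimes W_2\otimes\dots\otimes W_N$. Let $L_2$ be the span of the mode-2 slices of $X_1$, and continue up to $X_N\in L_1^*\otimes\dots\otimes L_N^*$.

Each $L_v$ is graded by $\mathfrak t$, with dimensions given by the pieces. All sequences of graded subspaces with these dimensions form a tower of Grassmann bundles. Let $Z$ be the closure of the sequences arising from $\Gamma_{\mathfrak t}\circledast G$. It is irreducible and projective, and the diagonal subgroup $D\subset\Gamma$ acts on it.

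At every point of $Z$, and for $v\ge2$, the space $L_v$ contains the mode-$v$ slices of $X_{v-1}$. So $X_{v-1}$ comes from $X_v$ by multiplication along mode $v$. By induction, $X_N$ is concise. Local graded frames make $X_N$ a regular function with values in the closure of $\Gamma_{\mathfrak t}\circledast G$.

Call a point *good* if $X_N$ lies in the orbit itself. The good points form an open $D$-stable set. Every concise limit of the orbit occurs as an $X_N$, so we must show that all points are good. Replacing $Z$ by an equivariant projective resolution (Kollár, 2007), we may assume that it is smooth.

*Claim.* Let $C$ be a component of the fixed locus of a subtorus $D'\subset D$. Suppose that over $C$ the action of $D'$ on some graded part of $L_1$ is not scalar. If one point of $C$ is good, then all are.

To prove this, choose local frames over $C$ that also diagonalize $D'$. The arrays $X_N$ are then annihilated by a fixed diagonal space $\mathfrak t'\supset\mathfrak t$ with more pieces. Since $C$ is irreducible, the good points in each chart are dense and connected. By (F), their arrays lie in one $\Gamma_{\mathfrak t'}$-orbit. After a change of bases in $\Gamma_{\mathfrak t}$, this orbit contains $G$.

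Because the weights are distinct, $T=\exp(\mathfrak a\otimes\mathbb C)$ is a maximal torus of $H_{\mathfrak t}$. Maximal tori are conjugate, so we may also arrange that $\mathfrak t'\subset\mathfrak a\otimes\mathbb C$. By hypothesis, the orbit contains all its concise limits. The claim follows.

The claim applies to every $D'$ of codimension at most 1. Indeed, the characters of $D$ on $W_2\otimes\dots\otimes W_N$ are the vertices of a product of simplices, and no three are collinear. Each eigenspace of $D'$ therefore has dimension at most 2, whereas $L_1$ has a graded part of dimension at least 3.

The claim also applies to $T$ at a $T$-fixed point lying over the sequence defined by $G$. Such a point exists because a torus acting on a nonempty projective variety has a fixed point. The component through it is $D$-stable, so it contains a good $D$-fixed point.

Finally, any two components of $Z^D$ are joined by a chain of components of fixed loci of codimension-one subtori (cf. Chang and Skjelbred, 1974). To see this, take a generic one-parameter subgroup of $D$. By Białynicki-Birula (1973), exactly one component of $Z^D$ has no negative tangent weight. At any other component, choose a negative tangent character $\chi$. Within the component fixed by $(\ker\chi)^\circ$, pass to the fixed component that attracts an open set. Each such step strictly decreases the weight of the coordinates in an equivariant projective embedding. So the process ends at the distinguished component.

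It follows that all $D$-fixed points are good. The remaining points form a closed $D$-stable set with no fixed point, and that set must be empty. ∎

*Proof of sufficiency in Theorem 1, and of the corollary:* Lemmas 3 and 4, with downward induction on the number of pieces, give Lemma 1(a) for $\mathfrak t=0$ over $\mathbb C$. A real concise limit of the real orbit therefore lies in the complex orbit. Real orbits are open among its real points, so the limit lies in the real orbit. Thus $G$ is closed.

For a core with distinct weights, the proof of (i)–(iii) used Lemma 1 only for spaces $\mathfrak t$ whose pieces have size at most 2. If the core is not closed, Lemma 1(a) must therefore fail for one of these spaces. By (F), the missing concise limit is not equivalent to $G$, so it has no best fit. ∎

## 5. SOME CONNECTIONS WITH UNIQUENESS

The next theorem says that a closed model cannot single out any proper additive part of its fitted array.

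> *Theorem 2:* If a concise core $G$ is closed, then every array fixed by $H$ is a multiple of $G$.

> *Corollary 2a:* Suppose that a concise core has unique axes, in the sense that $H$ consists of diagonal matrices. If it has more than one term, then it is not closed.

> *Corollary 2b:* Let $N\ge3$. Consider two models with free loadings, each allowing any core from an arbitrary nonempty set of nonzero cores of bounded size. For their sum, some data array has no best fit.

Corollary 2b permits free core elements and arbitrary constraints within each summand. It covers all block term models with at least two blocks.

*Proof of Theorem 2 and its corollaries:* Suppose that $H$ fixes $F$. If $G(x)=0$, then $H$ shrinks $x$, and hence $F(x)=0$. Where $G(x)\ne0$, multilinearity now shows that $F(x)/G(x)$ is constant in each row separately. It is therefore constant on an open set, and $F$ is a multiple of $G$.

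Diagonal rotations fix each term separately, which gives Corollary 2a.

For Corollary 2b, choose in each model a concise fitted array with the largest sum of mode sizes. Their direct sum is fitted by the sum model. Among the concise arrays in the closure of its orbit, choose $Y$ with an orbit of least dimension. Boundary orbits have smaller dimension, so $Y$ is a closed core by Lemma 1.

If the sum model always had a best fit, it would fit $Y$ exactly. By the maximality of the sizes, $Y$ would be equivalent to a direct sum $Y'\oplus Y''$ of nonzero concise arrays. In (1) for this direct sum, take one row from the first summand and all the other rows from the second, and then reverse their roles. Since $N\ge3$, this shows that every $\xi$ in its Lie algebra preserves both summands. Its connected rotation group therefore fixes $Y'$, contrary to Theorem 2. ∎

## 6. BALANCED CORES: TREES AND DETERMINANTS

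A nonzero core is *balanced* if its slices in each direction are orthogonal and of equal length. The PARAFAC core, the determinants, and Kronecker products of these are examples. For balanced cores, Theorem 1 leads to an explicit list.

Take a family of sets $E$ of modes, each with at least two members. Attach an identity matrix to each set of size 2, and attach $\det_n$ to each set of size $n\ge3$. Regard each attached array as having size 1 in all other modes, and form their Kronecker product. We call the result a *forest core* if the family has no cycle. A cycle consists of $m\ge2$ distinct modes $v_i$ and distinct members $E_i$ of the family with $v_i,v_{i+1}\in E_i$, where subscripts are taken modulo $m$.

> *Theorem 3:* Every forest core is closed. Conversely, let $G$ be a concise closed core that is equivalent to a balanced core, or has a balanced core as a limit of equivalent cores. Then $G$ is equivalent to a forest core.

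Forests using only identity matrices give the familiar tree networks. For every $N$, determinants are thus the only further building blocks available in the balanced case.

*Proof of Theorem 3:* Identity matrices and determinants are closed. Suppose that $G',G''$ are closed, and that in each mode other than $v$ at least one of them has size 1. An array equivalent to $G'\otimes G''$ can be written
$$X=q\circledast_v(Y'\otimes Y''),$$
where $Y',Y''$ are equivalent to $G',G''$ and have orthonormal mode-$v$ slices. Then $\|q\|=\|X\|$. Passing to convergent subsequences shows that every limit is fitted, so $G'\otimes G''$ is closed. Every forest can be assembled by such steps.

For the converse, Lemma 1 lets us assume that $G$ is balanced.

*Factoring the core.* Write $\xi G=\sum_v\xi_v\circledast_vG$. Balance gives
$$\|\xi^TG\|^2-\|\xi G\|^2=\langle G,[\xi,\xi^T]G\rangle=0 .$$
So $\mathfrak h$ is closed under transposition. It is therefore reductive and acts completely reducibly in each mode.

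If a matrix $b$ commutes with its action in mode $v$, then $H$ fixes $b\circledast_vG$. By Theorem 2, $b$ is scalar. Hence each row space is absolutely irreducible, and the center of $\mathfrak h$ acts by scalars.

Now use the bases of Theorem 1. The space $\mathfrak a$ is its own centralizer, so $\mathfrak h$ is split. Each row space is a tensor product of irreducible modules for the simple ideals of $\mathfrak h$. The invariant arrays form a line by Theorem 2, so $G$ is a Kronecker product with one factor for each simple ideal. That factor occupies the set $E$ of modes in which the ideal acts nontrivially. Necessarily $|E|\ge2$. If $|E|=2$, the factor is a nonsingular matrix.

*Two restrictions on roots.* Fix a term, with weights $\mu_1,\dots,\mu_N$. For a root $\alpha$, put
$$d(\alpha)=\big(\langle\mu_v,\alpha^\vee\rangle\big)_{v=1}^N .$$
Its entries sum to zero. They are $0$ or $\pm1$, since no three weights of a mode are collinear. Apply Lemma 2(a) with $\mathfrak t=\ker\alpha$. Here $k=m/2$, so $m\le2$. Writing $\epsilon_v$ for the unit vectors, we obtain
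$$d(\alpha)=0\quad\text{or}\quad d(\alpha)=\epsilon_u-\epsilon_v. \tag{6}$$

**(C)** There are no pairwise orthogonal roots $\alpha_1,\dots,\alpha_m$, with $m\ge2$, and distinct modes $v_i$ such that $d(\alpha_i)=\epsilon_{v_i}-\epsilon_{v_{i+1}}$ cyclically.

If there were, reflections would give the weights $\mu_{v_i}-x_i\alpha_i+y_i\alpha_{i-1}$ in mode $v_i$, for $x_i,y_i\in\{0,1\}$. Give probability $1/2$ to the two choices with $x_i=y_i$ when $i>1$, and to the two choices with $x_1\ne y_1$. Keep the fixed term's indices in the other modes. The mean weights sum to zero. But a term within these supports would need $x_i=y_{i+1}$ for all $i$, which is impossible. This contradicts (i), and proves (C).

*Identifying a factor with $|E|=n\ge3$.* Restrict all roots and weights to its simple ideal. For $v\in E$, the weight $\mu_v$ is nonzero and minuscule, meaning that its pairings with coroots are $0,\pm1$.

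By (6), no root is positive on both $\mu_u$ and $\mu_v$ when $u\neq v$. So $\mu_u$ and $-\mu_v$ lie in a common closed Weyl chamber. An irreducible root system with two root lengths has at most one Weyl orbit of nonzero minuscule weights (Bourbaki, 2005, VIII.7.3). In that case we would have $\mu_u=-\mu_v$ for all $u\ne v$ in $E$, which is impossible. Hence all roots have the same length, and we normalize their squared length to 2.

The roots not orthogonal to a given $\mu_v$, $v\in E$, span the whole root space. Indeed, reflections show that every root lies in their span or is orthogonal to it, and the root system is irreducible.

Given $d(\alpha)=\epsilon_u-\epsilon_v$ and a third mode $w\in E$, we can therefore find a root that is not orthogonal to $\mu_w$ and has inner product $-1$ with $\alpha$. Its sum with $\alpha$ is a root. By (6), we obtain a triangle of roots
$$\alpha+\beta+\gamma=0,\qquad d(\beta)=\epsilon_v-\epsilon_w,\qquad d(\gamma)=\epsilon_w-\epsilon_u .$$
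In particular, every difference $\epsilon_u-\epsilon_v$ within $E$ occurs.

Suppose that a root $\theta$ has $d(\theta)=0$. By the spanning property, it is not orthogonal to some root in such a triangle. Its three inner products with the triangle sum to zero. After a cyclic relabeling and possibly a change of sign, they are $(\theta,\alpha)=1$, $(\theta,\beta)=0$, and $(\theta,\gamma)=-1$. Reflections show that the pairs
$$\{\mu_u,\ \mu_u-\alpha+\gamma+\theta\},\qquad\{\mu_v+\alpha,\ \mu_v+\alpha-\theta\},\qquad\{\mu_w,\ \mu_w+\beta\}$$
consist of weights of their respective modes. Choose from these pairs according to $x,y,z\in\{0,1\}$, keeping the other indices fixed. The total weight is
$$(1-2x)\alpha+(z-x)\beta+(x-y)\theta .$$
Under equal probabilities its mean is zero. It is never zero itself, because $\alpha,\beta,\theta$ are independent. This contradicts (i), so $d$ vanishes on no root.

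Next suppose that distinct roots $\alpha,\delta$ have $d(\alpha)=d(\delta)$. If $(\alpha,\delta)=1$, then $d$ vanishes on the root $\alpha-\delta$. If $(\alpha,\delta)=-1$, then the root $\alpha+\delta$ violates (6). If $(\alpha,\delta)=0$, then $\alpha,-\delta$ violate (C). So $d$ is injective on roots.

Exactly $n-1$ roots are now positive on $\mu_u$, and they span the root space. Thus $d$ is a linear isomorphism onto the root system $A_{n-1}$, and each $\mu_v$ is a coordinate function. The ideal is $\mathfrak{sl}_n$, acting by its standard representation in every mode of $E$. Its invariant factor is a multiple of $\det_n$.

Finally, every pair of modes in any set $E$ is joined by a root of that set's ideal. Roots of different ideals are orthogonal, so (C) excludes a cycle among the sets. Hence $G$ is equivalent to a forest core. ∎
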